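# NEAR-OPTIMAL IMPLICIT EXPLORATION VIA PLANTED SUCCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An in-context learner can drive exploration by imagining rewards that it has not observed. With $\tau$ imagined rewards per arm, existing analyses pay an excess regret of order $T/\sqrt{\tau}$ over $T$ rounds. We determine the optimal excess up to logarithmic factors, measured against the minimax regret of the unknown class of environments that the learner represents. For a learner with bounded log-loss regret, which need not be Bayesian or exchangeable, the optimal excess is $T/\tau$. For an exactly Bayesian learner it is $T/\tau^2$. Hence about $T^{1/4}$ imagined rewards per arm are necessary and sufficient to keep the $\sqrt T$ guarantees of Thompson sampling on convex classes. Our algorithms are never told the class. They insert successes into the context until the learner becomes optimistic, and then test that optimism on real data. We also obtain a polynomial-time reduction from contextual bandits with unknown action structure to next-reward prediction.

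## 1 INTRODUCTION

The regret of Thompson sampling (TS) adapts to the structure of its prior. If the means of $K$ arms lie in a $d$-dimensional subspace, for example, its regret is at most $\sqrt{dT\log K/2}$ (Russo & Van Roy, 2016). An autoregressive predictor may encode such structure, but it reveals it only through predictions.

Imagined Reward Thompson Sampling (IRTS; Anonymous, 2027) samples $\tau$ rewards per arm from the predictor and acts on their average (IRTS-A) or on the updated predictive mean (IRTS-C). For an exactly Bayesian predictor, the guarantee for IRTS-A is

$$\mathcal R(T)\le T\sqrt{\frac{\log K}{2\tau}}+\sqrt{\frac{KT\log K}{2}}. \tag{1}$$

This leaves three gaps. The first term falls to $\sqrt T$ only when $\tau$ is of order $T$. The second term makes no use of the prior, since order $\sqrt{KT}$ is attainable with no model at all (Audibert & Bubeck, 2009). Finally, real predictors are not exactly Bayesian (Falck et al., 2024). We therefore ask:

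*How many imagined rewards does it take to explore as well as an agent that has been told the structure encoded in the predictor?*

We answer this with Planted Success Exploration (PSE), which chooses its imagined rewards instead of sampling them. The results are as follows, with logarithmic factors omitted.

1. For any learner with bounded log-loss regret, PSE has regret $\mathcal R^\star_T+\sqrt T+T/\tau$. Here $\mathcal R^\star_T$ is the optimal worst-case regret on the unknown set of the learner's predictions.
2. For an exactly Bayesian learner, the last term improves to $T/\tau^2$.
3. No algorithm improves either exponent. In the setting of item 1, algorithms that use only sampled rollouts cannot improve on $T/\sqrt\tau$.
4. The method extends to contextual bandits with polynomially many predictor calls and no knowledge of action features.

## 2 Background

**Bayesian bandits.** Let $K,T\ge2$. Outcomes lie in a finite set $\mathcal Y$ with a known reward map $R:\mathcal Y\to[0,1]$. An environment $\theta=(\theta_a)_{a\in[K]}$ assigns an outcome distribution to each arm. Write $\mu_a(\theta)=\sum_yR(y)\theta_a(y)$ and $\mu^\star(\theta)=\max_a\mu_a(\theta)$.

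The true environment is $\theta^\star\sim\pi$. In round $t$ the agent has history $\mathcal H_t$, plays $A_t$ and observes $Y_t\sim\theta^\star_{A_t}$. Its regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mu^\star(\theta^\star)-\mu_{A_t}(\theta^\star)\big).$$

We write $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\in[0,2]$, and $C$ denotes an absolute constant.

**In-context learners.** A *transcript* $D$ is a finite sequence of arm-outcome pairs $(a_i,y_i)$. A *learner* maps each transcript to a prediction $f_D$, which is itself an environment. One evaluation of this map is a *call*. Define

$$Q(D)=\prod_i f_{D_{<i},a_i}(y_i),\qquad P_\theta(D)=\prod_i\theta_{a_i}(y_i).$$

The learner is *$L$-accurate* if

$$Q(D)\ge e^{-L}\int P_\theta(D)\,d\pi(\theta)\quad\text{for all $D$ of length at most $T+\tau$.}\tag{2}$$

The exact posterior predictive, which is assumed in (1), has $L=0$. When $\pi$ is a point mass, (2) is the usual worst-case bound on log-loss regret, and our guarantees are frequentist. The learner is *Bayesian* with prior $\pi'$ if $Q=\int P_\theta\,d\pi'$.

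**Imagined successes.** We allow entries $(a,\star)$, called *successes*, and extend $Q$ and $P_\theta$ linearly:

$$Q(\ldots,(a,\star),\ldots)=\sum_yR(y)\,Q(\ldots,(a,y),\ldots).$$

A success contributes a factor $\mu_a(\theta)$ to $P_\theta$, and (2) continues to hold. The prediction after such a transcript is $f_{D,b}(y)=Q(D,(b,y))/Q(D)$, a convex combination of ordinary predictions. For binary rewards, $\star$ is simply the outcome $1$.

**Depth.** An algorithm receives $K,T,\tau,L$ and black-box access to the learner. It has *depth* $\tau$ if every transcript it submits contains, for each arm, at most $\tau$ more entries than the real history does. IRTS has depth $\tau$.

**The benchmark.** For a set $\mathcal F$ of environments, let $\mathcal R_n^\star(\mathcal F)$ be the supremum, over finitely supported priors on $\mathcal F$, of the optimal $n$-round Bayesian regret. It is nondecreasing in $n$. It is at most the minimax regret of $\mathcal F$, and at most any bound for TS that holds for all priors on $\mathcal F$. We say that $\mathcal F$ has *rate* $\Gamma\ge1$ if $\mathcal R^\star_n(\mathcal F)\le\sqrt{\Gamma n}$ for all $n$.

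## 3 Algorithms and Theoretical Results

PSE has a direct variant, PSE-D, and an extrapolating variant, PSE-X. Their respective assumptions are:

- **(D)** The learner is $L$-accurate, and $\mathcal F$ contains all of its predictions, including those made after successes.
- **(X)** The learner is Bayesian with a prior $\pi'$ satisfying $\pi\le e^L\pi'$, and $\mathcal F$ is a closed convex set containing the support of $\pi'$.

The set $\mathcal F$ appears only in the analysis. Put

$$B=L+\log(4KT^3),\qquad \varepsilon_0=\begin{cases}5B/\tau&\text{for PSE-D,}\\ (24B/\tau)^2&\text{for PSE-X.}\end{cases}$$

The regret bounds below are trivial if $\varepsilon_0>1$, so assume $\varepsilon_0\le1$. Let $\varepsilon$ be the smallest power of two that is at least $\max(\varepsilon_0,1/T)$, and let $N=\lceil5B/\varepsilon\rceil$. The numbers $\varepsilon,2\varepsilon,\dots,1$ are called *levels*.

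For each arm $a$ and level $v$, PSE keeps a *copy* of the learner that defends the claim "arm $a$ has mean at least $v$". The copy has a counter $n$, a score $\Lambda$ and a prediction $g$. The variants differ in how they form $g$.

- In **PSE-D**, the copy holds a transcript $D$ and predicts $g=f_D$. Every real observation is appended to $D$. Every increment of $n$ appends $(a,\star)$.
- In **PSE-X**, let $\pi'_t$ be the learner's posterior given $\mathcal H_t$, and let $z(\theta)=1+\mu_a(\theta)-v$. The copy predicts
$$g=\frac{\int\theta\,\phi_n(z(\theta))\,d\pi'_t}{\int\phi_n(z(\theta))\,d\pi'_t},\qquad \phi_n(z)=e^{-4B}+\mathbb E\big[\mathsf T_{|S_n|}(z)\mathbf 1\{\sigma>n\}\big].\tag{3}$$
Here $\mathsf T_k$ is the $k$th Chebyshev polynomial, $(S_k)$ is a simple symmetric random walk from $0$, and $\sigma$ is the first time that $|S_k|=\tau$.

Formula (3) needs no posterior access. The polynomial $\phi_n$ has degree below $\tau$, and

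$$\int\mu_a(\theta)^k\,\theta_b(y)\,d\pi'_t=\frac{Q\big(\mathcal H_t,(a,\star)^k,(b,y)\big)}{Q(\mathcal H_t)}.$$

The polynomial imitates $z^n$, so PSE-X emulates about $\tau^2/B$ successes while submitting fewer than $\tau$.

**Algorithm 1: PSE-D/X**

All copies start live, with $n=0$ and $\Lambda=1$. Ties are broken by fixed rules. For $t=1,\dots,T$:

1. **Predict.** Set $m=f_{\mathcal H_t}$ and $M=\mu^\star(m)$.
2. **Plant.** Retire every copy with $\Lambda<e^{-B}$. For each remaining copy $(a,v)$, increment $n$ until $\mu_a(g)\ge v$. Retire the copy if $n$ reaches $N$ or if $g$ becomes undefined.
3. **Choose a level.** For each power of two $\Delta\in[\varepsilon,1]$, let $v(\Delta)$ be the multiple of $\Delta$ in $[M+\Delta,M+2\Delta)$. Let $\Delta_t$ be the largest $\Delta$ for which $v(\Delta)$ is a level with a live copy, and set $v_t=v(\Delta_t)$. If there is none, set $\Delta_t=0$, let $p_t$ be greedy for $m$, and go to step 5.
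4. **Choose a test.** Let $w$ weight the live copies at level $v_t$ in proportion to $\sqrt\Lambda$. Let $p_t$ solve the linear program
$$I_t=\max_p\Big\{\mathbb E_{g\sim w,\,b\sim p}H^2(g_b,m_b)\ :\ \mathbb E_{b\sim p}\,\mu_b(m)\ge M-\Delta_t\Big\}.\tag{4}$$
5. **Act.** Play $A_t\sim p_t$ and observe $Y_t$. Multiply the score of each live copy by $g_{A_t}(Y_t)/m_{A_t}(Y_t)$.

Both variants have depth $\tau$. For binary rewards, they make $O(K\tau)$ calls per round on average.

### 3.1 Theoretical results on Bayesian regret

Two lemmas drive the analysis. All proofs are in the appendices.

**Lemma 3.1 (True claims survive).** *Under the relevant assumption, with probability at least $1-2/T$:*

1. *no copy $(a,v)$ with $\mu_a(\theta^\star)\ge v+\varepsilon$ is ever retired;*
2. *every level $v$ satisfies $\sum_{t:\,v_t=v}I_t\le4B$.*

**Lemma 3.2 (Optimism can be tested cheaply).** *Let $m\in\mathcal F$ and $\Delta\in(0,1]$. Let $w$ be a finitely supported distribution on $\{g\in\mathcal F:\mu^\star(g)\ge\mu^\star(m)+\Delta\}$, and let $I$ be the corresponding value of (4). For every integer $n\ge1$,*

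$$n\Delta>20\,\mathcal R^\star_n(\mathcal F)+\sqrt n\quad\Longrightarrow\quad I\ge\frac1{44n}.$$

**Theorem 3.3 (Any accurate learner).** *Under (D), PSE-D satisfies*

$$\mathcal R(T)\le CB\log T\,\big(\mathcal R_T^\star(\mathcal F)+\sqrt T\big)+\frac{CBT}{\tau}.$$

*If $\mathcal F$ has rate $\Gamma$, the first term can be replaced by $C\sqrt{\Gamma BT}$.*

**Theorem 3.4 (Bayesian learners).** *Under (X), PSE-X satisfies*

$$\mathcal R(T)\le CB\log T\,\big(\mathcal R_T^\star(\mathcal F)+\sqrt T\big)+\frac{CB^2T}{\tau^2}.$$

*If $\mathcal F$ has rate $\Gamma$, the first term can be replaced by $C\sqrt{\Gamma BT}$.*

Neither algorithm needs to know $\Gamma$ or $\mathcal R^\star_T(\mathcal F)$.

Call an algorithm *self-sampled* if it uses the learner only through rollouts. A rollout starts from the real history. The algorithm repeatedly chooses an arm, at most $\tau$ times per arm, and an outcome drawn from the learner's prediction is appended. The algorithm sees every prediction along the way. IRTS-A and IRTS-C are self-sampled with $T$ rollouts.

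**Theorem 3.5 (Lower bounds).** *Let rewards be binary, $\tau\ge1$ and $K\ge2T+1$. Fix any algorithm of depth $\tau$, with exact arithmetic and no limit on calls or computation.*

*(a) There are a closed convex class $\mathcal F$ and a prior on it such that, with the exact posterior predictive as the learner,*
$$\mathcal R(T)\ge\frac{T}{43(\tau+1)^2}.$$
*On this class, TS has $n$-round regret at most $\sqrt{n\log2}$ for every prior and every $n$.*

*(b) There is an instance of (D) with $L=1$ and $\mathcal R^\star_T(\mathcal F)=0$ on which $\mathcal R(T)\ge T/(16\tau)$.*

*(c) If the algorithm is self-sampled with at most $S\ge1$ rollouts in total, there is an instance of (D) with $L=1$ and $\mathcal R^\star_T(\mathcal F)=0$ on which $\mathcal R(T)\ge T/\big(32\sqrt{\tau\log(4S)}\big)$.*

For the contextual result, rewards are binary, contexts $X_t$ are chosen by an adaptive adversary, and transcript entries include their context. The unknown means $\mu_a(x)$ lie in $[1/T,1-1/T]$, and $P_\mu$ is their likelihood. Regret is measured against the best arm for each context.

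**Theorem 3.6 (Contextual bandits).** *Let $L\ge1$, and suppose $Q(D)\ge e^{-L}P_\mu(D)$ for all transcripts of length at most $CT\log(KT)$. Suppose that, for each $x$, the predictions at $x$ lie in an unknown set $\mathcal F_x$ of rate $\Gamma$. Given $\Gamma$ and $L$, an algorithm making $O(KT\log(KT))$ calls per round achieves*

$$\mathcal R(T)\le C\sqrt{\Gamma LT}\,\log T.$$

For $K$ polynomial in $T$ and bounded $L$, Theorems 3.3–3.5 say the following, up to logarithms.

- **Choosing imagined rewards beats sampling them.** For accurate learners, depth $\sqrt T$ is necessary and sufficient for excess regret $\sqrt T$. Self-sampled algorithms with polynomially many rollouts need depth $T$. This includes any hybrid of IRTS-A and IRTS-C.
- **Exact Bayesian structure saves a further square root.** It lowers the necessary and sufficient depth to $T^{1/4}$.

## 4 Related work

**Predictive Thompson sampling.** Wen et al. (2021) analyse approximate TS from order-$\tau$ joint predictions and obtain an excess term proportional to $T/\sqrt\tau$, as in (1). They also show that marginal predictions cannot locate one informative arm among many. Theorem 3.5(a) extends that example to every order, with the sharp exponent. Cai et al. (2024) allow non-exchangeable models, generate a full table of missing outcomes, and pay a misspecification term linear in $T$. Their assumption concerns average loss and is weaker than (2). Tan et al. (2026) use a Gaussian approximation whose sampling error enters the regret. Rege (2026) separates chosen prefixes from sampled rollouts in post-training.

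**From estimation to decisions.** Foster et al. (2021, 2023) and Chen et al. (2024) relate optimal regret to the decision-estimation coefficient. Their algorithms solve optimisation problems over a known model class. Program (4) follows their principle and that of information-directed sampling (Russo & Van Roy, 2018), and Lemma 3.2 adapts their change-of-measure lower bounds. The new point is that the predictor itself can supply the alternative models, at small depth. For contextual bandits, the reduction of Foster & Rakhlin (2020) pays $\sqrt K$. Zhu et al. (2022) avoid this factor when linear features are given.

**Techniques.** Fictitious observations are used for exploration by Foster et al. (2018), Kveton et al. (2019) and Pacchiano et al. (2021). Ben-David et al. (2009) build experts by forcing labels on an online learner. Zhang (2022) combines optimism with tempered likelihoods. The approximation of $z^n$ in degree about $\sqrt n$ is due to Newman & Rivlin (1976), and (3) is a stopped form of the random-walk representation in Sachdeva & Vishnoi (2014). Moment matching through Chebyshev polynomials is a standard lower-bound tool (Wu & Yang, 2019).

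## 5 Examples

Take an exactly Bayesian learner with $L=0$ and $\tau\ge24BT^{1/4}$. Each class below is closed and convex, and the TS bounds come from Russo & Van Roy (2016). The same algorithm, with the same inputs, achieves every entry of the last column.

| Hidden structure | TS with the explicit posterior | PSE-X |
|---|---|---|
| None | $O(\sqrt{KT\log K})$ | $\tilde O(\sqrt{KT})$ |
| Means lie in an unknown $d$-dimensional subspace | $O(\sqrt{dT\log K})$ | $\tilde O(\sqrt{dT})$ |
| Each arm is dominated by a fixed member of an unknown set of $k$ arms | $O(\sqrt{kT\log k})$ | $\tilde O(\sqrt{kT})$ |

At this depth, the first term of (1) is still of order $T^{7/8}$, up to logarithms.

## 6 Discussion

**Limitations.** Condition (2) must hold on transcripts with planted successes, and an upper bound on $L$ must be known. The benchmark is a worst case over $\mathcal F$, so we do not match the regret of TS prior by prior. PSE-X uses exact arithmetic, and Theorem 3.5(b) shows that its advantage does not extend to merely accurate learners. For non-binary outcomes the depth bounds hold, but evaluating successes can take exponentially many calls. The lower bounds concern many arms; some such restriction is unavoidable, since $O(\sqrt{KT})$ regret needs no learner. We report no experiments.

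**Summary and future work.** A black-box predictor can replace knowledge of the model class, at an optimal excess regret of $\tilde\Theta(T/\tau)$ in general and $\tilde\Theta(T/\tau^2)$ when it is Bayesian. The optimal depth for contextual bandits remains open, as Theorem 3.6 uses depth $\tilde O(T)$.

## A PROOFS FOR BAYESIAN REGRET

We use two standard facts. First, a simple symmetric random walk satisfies $\mathbb P(\max_{k\le n}S_k\ge x)\le e^{-x^2/(2n)}$ for $x\ge 0$. Second, $\mathsf T_k(1+u)\le\cosh(k\sqrt{2u})$ for $u\ge0$, because $\mathsf T_k(\cosh x)=\cosh kx$ and $\cosh x\ge1+x^2/2$.

### A.1 The extrapolating polynomials

**Lemma A.1.** *Take the parameters of PSE-X and put $\delta=e^{-4B}$. For $z\ge0$ and $0\le n\le N$:*

1. *$\phi_n(z)>0$;*
2. *$\phi_{n+1}(z)\le z\phi_n(z)+2\delta$ if $n<N$;*
3. *$\phi_n(z)\ge\frac12(1+\varepsilon)^n$ if $z\ge1+\varepsilon$.*

*Proof.* Let $s=\tau\sqrt\varepsilon\ge24B$. Since $N\le6B/\varepsilon$,

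$$\kappa:=\mathbb P(\sigma\le N)\le2e^{-\tau^2/(2N)}\le2e^{-s^2/(12B)}\le2e^{-2s}<\delta.$$

Write $\psi_n=\phi_n-\delta$, so that $\psi_0=1$. The identity $z\mathsf T_{|k|}=\frac12(\mathsf T_{|k+1|}+\mathsf T_{|k-1|})$ gives

$$z\psi_n(z)=\psi_{n+1}(z)+\mathbb P(\sigma=n+1)\,\mathsf T_\tau(z).\tag{5}$$

Iterating,

$$\psi_n(z)=z^n-\mathsf T_\tau(z)\sum_{k=1}^n\mathbb P(\sigma=k)z^{n-k}.\tag{6}$$

On $[0,1]$, (6) gives $\psi_n\ge-\kappa$. On $[1,\infty)$, every Chebyshev polynomial is positive and nondecreasing, so $\psi_n$ is nonnegative and nondecreasing there. This proves item 1.

Since $\mathsf T_\tau\ge-1$ on $[0,\infty)$, (5) gives $\phi_{n+1}\le z\psi_n+\kappa+\delta\le z\phi_n+2\delta$. This is item 2.

Finally, $\kappa\,\mathsf T_\tau(1+\varepsilon)\le2e^{-(2-\sqrt2)s}\le\frac12$. By (6), $\psi_n(1+\varepsilon)\ge\frac12(1+\varepsilon)^n$, and monotonicity gives item 3. □

### A.2 Proof of Lemma 3.1

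Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law of the history when each $Y_t$ is instead drawn from the current prediction $m_{A_t}$. The state of the algorithm is a function of the history, and its action probabilities are the same under both laws. Hence (2), which also holds under (X), gives $\mathbb P\le e^L\mathbb Q$ on histories.

**Step 1: a supermartingale for each level.** Let $\Phi_t(v)$ be the sum of $\sqrt\Lambda$ over the copies at level $v$ that are live when round $t$ begins. Under $\mathbb Q$, given $\mathcal H_t$ and $A_t=b$, the update multiplies $\sqrt\Lambda$ by a factor with mean

$$\sum_y\sqrt{g_b(y)m_b(y)}=1-\tfrac12H^2(g_b,m_b).$$

Retirement only removes terms. By the definition of $w$, it follows that

$$\mathbb E_{\mathbb Q}[\Phi_{t+1}(v)\mid\mathcal H_t]\le\Phi_t(v)\big(1-\tfrac12I_t\mathbf 1\{v_t=v\}\big).$$

Therefore

$$\Psi_t(v)=\Phi_t(v)\exp\Big(\tfrac12\sum_{s<t:\,v_s=v}I_s\Big)$$

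is a nonnegative $\mathbb Q$-supermartingale starting at $K$. Let $\mathcal E_1$ be the event that $\Psi_t(v)\le e^B$ for all $t\le T$ and all levels. There are at most $T$ levels, so Ville's inequality gives $\mathbb P(\mathcal E_1^c)\le e^LKTe^{-B}\le1/T$.

On $\mathcal E_1$, every copy that is live at the start of a round satisfies

$$\Lambda\le e^{2B}.\tag{7}$$

If $v_t=v$, some copy at level $v$ has $\Lambda\ge e^{-B}$. Then $\Phi_t(v)\ge e^{-B/2}$, so

$$\sum_{s<t:\,v_s=v}I_s\le3B.\tag{8}$$

Apply this at the last such $t$ and add $I_t\le2\le B$. This proves item 2.

**Step 2: true claims keep their mass.** Let $E_{a,v}=\{\theta:\mu_a(\theta)\ge v+\varepsilon\}$ and $\eta=1/(KT^3)$. Let $\mathcal E_2$ be the event that

$$\int_{E_{a,v}}P_\theta(\mathcal H_t)\,d\pi\ge\eta\,Q(\mathcal H_t)\tag{9}$$

for all $t\le T$ and all $(a,v)$ with $\theta^\star\in E_{a,v}$.

If a history $h$ violates (9), then $\mathbb P(\theta^\star\in E_{a,v},\mathcal H_t=h)\le\eta\,\mathbb Q(\mathcal H_t=h)$. Summing over $h,t,a,v$ gives $\mathbb P(\mathcal E_2^c)\le1/T$.

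**Step 3: each increment raises a lower bound on the score.** Work on $\mathcal E_2$, and fix a copy with $\theta^\star\in E_{a,v}$. We claim that, up to and including any moment of retirement, its prediction is defined and

$$\Lambda\ge e^{-B}(1+\varepsilon)^n.\tag{10}$$

Note that $e^{-L}\eta=4e^{-B}$.

*PSE-D.* Put $Z=Q(D)/\big(Q(\mathcal H_t)v^n\big)$, which starts at $1$. A real observation multiplies $Z$ and $\Lambda$ by the same factor. An increment multiplies $Z$ by $\mu_a(g)/v<1$. Hence $Z\le\Lambda$.

The transcript $D$ consists of $\mathcal H_t$ with $n$ successes inserted. By (2) and (9),

$$Q(D)\ge e^{-L}\int P_\theta(\mathcal H_t)\,\mu_a(\theta)^n\,d\pi\ge4e^{-B}(v+\varepsilon)^nQ(\mathcal H_t)>0.$$

Since $(v+\varepsilon)/v\ge1+\varepsilon$, the claim follows.

*PSE-X.* Put $Z=\int\phi_n(z(\theta))\,d\pi'_t$, which starts at $1+\delta$. By (9) and $\pi\le e^L\pi'$, we have $\pi'_t(E_{a,v})\ge4e^{-B}$. Items 1 and 3 of Lemma A.1 then give

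$$Z\ge2e^{-B}(1+\varepsilon)^n.\tag{11}$$

By Bayes' rule, a real observation again multiplies $Z$ and $\Lambda$ by the same factor. An increment occurs only when $\mu_a(g)<v$. By item 2 of Lemma A.1 and (11), it replaces $Z$ by at most

$$Z\big(1+\mu_a(g)-v\big)+2\delta\le Z+2\delta\le Z(1+\delta e^B).$$

Thus $Z\le(1+e^{-3B})^{N+1}\Lambda\le2\Lambda$, because $N+1\le7BT\le e^{2B}$. Together with (11), this proves the claim.

**Step 4: no retirement.** Work on $\mathcal E_1\cap\mathcal E_2$. By (10), the score never falls below $e^{-B}$. By (7) and (10), $(1+\varepsilon)^n\le e^{3B}$. But $(1+\varepsilon)^N\ge2^{\varepsilon N}\ge2^{5B}>e^{3B}$, so $n$ never reaches $N$. This proves item 1. □

### A.3 Proof of Lemma 3.2

**Step 1: a feasible test.** Take an optimal $n$-round policy for the prior $\frac12\delta_m+\frac12w$. Write $\mathrm{Reg}(\theta)$ for its expected regret in environment $\theta$. Then

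$$\mathrm{Reg}(m)+\mathbb E_{g\sim w}\mathrm{Reg}(g)\le2\mathcal R_n^\star(\mathcal F).\tag{12}$$

Let $p$ be its action distribution under $m$, averaged over the $n$ rounds. Since $\mathrm{Reg}(m)\le n\Delta$, this $p$ is feasible in (4).

**Step 2: little information keeps the likelihood ratio large.** Suppose $I<1/(44n)$. Draw $g\sim w$, and independently run the policy in environment $m$. Put

$$h_s=H^2(g_{A_s},m_{A_s}),\qquad \xi_s=\sqrt{g_{A_s}(Y_s)/m_{A_s}(Y_s)}-1.$$

Then $\mathbb E\sum_sh_s\le nI<1/44$. Given $g$, the past and $A_s$, the variable $\xi_s$ has mean $-h_s/2$ and second moment at most $h_s$. By the inequalities of Markov and Chebyshev, the conditions

$$\sum_sh_s\le\tfrac12,\qquad\sum_s\xi_s^2\le\tfrac14,\qquad\sum_s(\xi_s+h_s/2)\ge-\tfrac14$$

fail with probabilities at most $2/44$, $4/44$ and $16/44$ respectively. So they all hold on an event $G$ of probability at least $1/2$.

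On $G$, we have $|\xi_s|\le\frac12$ and $\sum_s\xi_s\ge-\frac12$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, the likelihood ratio of the trajectory under $g$ against $m$ satisfies

$$\prod_s(1+\xi_s)^2\ge e^{-3/2}>\tfrac15.$$

**Step 3: a contradiction.** Total variation is at most Hellinger distance, so $\mu_{A_s}(g)\le\mu^\star(m)+\sqrt{h_s}$. On $G$, Cauchy–Schwarz therefore gives

$$\sum_s\big(\mu^\star(g)-\mu_{A_s}(g)\big)\ge n\Delta-\sqrt n.$$

The left side is always nonnegative. Changing measure from $m$ to $g$ yields

$$\mathbb E_{g\sim w}\mathrm{Reg}(g)\ge\frac{n\Delta-\sqrt n}{10}>2\mathcal R^\star_n(\mathcal F),$$

which contradicts (12). □

### A.4 Proof of Theorems 3.3 and 3.4

Write $m_t$ and $M_t$ for the values of $m$ and $M$ in round $t$. Put $\mu^\star=\mu^\star(\theta^\star)$ and $r_t=\mu^\star-\mathbb E_{b\sim p_t}\mu_b(m_t)$.

**Step 1: regret decomposition.** On histories, $\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le L$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give

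$$\mathcal R(T)=\mathbb E\sum_tr_t+\mathbb E\sum_t\big(\mu_{A_t}(m_t)-R(Y_t)\big)\le\mathbb E\sum_tr_t+\sqrt{LT/2}.\tag{13}$$

Failure of the event in Lemma 3.1 contributes at most $2$. We work on that event from now on.

**Step 2: the chosen scale controls $r_t$.** Let $\Delta'=\max(2\Delta_t,\varepsilon)$. If $\Delta'\le1$, maximality of $\Delta_t$ implies that there is no live copy at $v(\Delta')$. Lemma 3.1, applied to an optimal arm, then forces $v(\Delta')>\mu^\star-\varepsilon$. Since $v(\Delta')<M_t+2\Delta'$,

$$\mu^\star-M_t\le3\varepsilon+4\Delta_t,\qquad\text{and hence}\qquad r_t\le3\varepsilon+5\Delta_t.\tag{14}$$

Both inequalities are trivial if $\Delta'>1$.

**Step 3: only nine levels matter at each scale.** Call round $t$ *costly* if $r_t>3\varepsilon$. By (14),

$$\sum_tr_t\le3\varepsilon T+5\sum_{t\text{ costly}}\Delta_t.\tag{15}$$

In a costly round, $\Delta_t\ge\varepsilon$, so (14) gives $M_t\ge\mu^\star-7\Delta_t$. Also, $r_t>0$ and the constraint in (4) give $M_t<\mu^\star+\Delta_t$. Thus $v_t$ is one of the nine multiples of $\Delta_t$ in $[\mu^\star-6\Delta_t,\mu^\star+3\Delta_t)$. By Lemma 3.1, for each scale $\Delta$,

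$$\sum_{t\text{ costly}:\ \Delta_t=\Delta}I_t\le36B.\tag{16}$$

**Step 4: summing over scales.** Every prediction used in (4) belongs to $\mathcal F$. For PSE-X this follows from convexity and the positivity of $\phi_n$. Each live copy at level $v_t$ has $\mu^\star(g)\ge v_t\ge M_t+\Delta_t$. So Lemma 3.2 applies.

Let $U=20\mathcal R^\star_T(\mathcal F)+\sqrt T$. If $\Delta_t>U/T$, take $n=\lfloor U/\Delta_t\rfloor+1\le\min(T,2U/\Delta_t)$. The lemma gives $I_t\ge\Delta_t/(88U)$. Hence every costly round satisfies $\Delta_t\le U/T+88UI_t$. There are at most $1+\log_2T$ scales, so (16) yields

$$\sum_{t\text{ costly}}\Delta_t\le CUB\log T.$$

If $\mathcal F$ has rate $\Gamma$, take $n=\lfloor441\Gamma/\Delta_t^2\rfloor+1$ instead. This gives

$$I_t\ge\frac{\Delta_t^2}{c_0\Gamma},\qquad c_0=20000.\tag{17}$$

By (16), the costly rounds at scale $\Delta$ then contribute at most $36c_0\Gamma B/\Delta$ to $\sum_{t\text{ costly}}\Delta_t$. Sum this geometric series over $\Delta>\sqrt{\Gamma B/T}$. The smaller scales contribute at most $T\sqrt{\Gamma B/T}$ in total. Hence

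$$\sum_{t\text{ costly}}\Delta_t\le C\sqrt{\Gamma BT}.$$

Substitute either bound into (15) and (13), and use $\varepsilon T\le2\varepsilon_0T+2$. The two choices of $\varepsilon_0$ give the two theorems. □

### A.5 Proof of Theorem 3.5

Each part uses a null instance and one alternative for each $j\in\{2,\dots,K\}$. A run plays at most $T$ distinct arms, and $K-1\ge2T$. So some $j$ remains unplayed in the null instance with probability at least $1/2$. In each part, fix such a $j$.

**Step 1: two priors with matching moments.** Let $d=\tau+1$ and $\gamma=1/(16d^2)$. Put $x^\star=\frac12+\gamma$ and

$$x_i=\tfrac38+\tfrac18\cos(i\pi/d)\in[\tfrac14,\tfrac12],\qquad i=0,\dots,d.$$

Lagrange interpolation gives weights $\ell_i$ such that $q(x^\star)=\sum_i\ell_iq(x_i)$ for every polynomial $q$ of degree at most $d$. The weight $\ell_i$ has sign $(-1)^i$, because $x^\star>x_0>\dots>x_d$. Taking $q=1$ and $q(x)=\mathsf T_d(8x-3)$ gives

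$$\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=\mathsf T_d(1+8\gamma)\le\cosh1.$$

Hence $W:=\sum_i\ell_i^+=1+\sum_i\ell_i^-\le(1+\cosh1)/2<4/3$. The probability measures

$$\nu_0=\frac1W\sum_i\ell_i^+\delta_{x_i},\qquad\nu_1=\frac1W\Big(\delta_{x^\star}+\sum_i\ell_i^-\delta_{x_i}\Big)$$

have the same first $d$ moments. Moreover, $\nu_0$ is supported on $[\frac14,\frac12]$, while $\nu_1(\{x^\star\})\ge3/4$.

**Step 2: part (a).** In the null prior, arm 1 has mean $1/2$ and the other means are independent draws from $\nu_0$. Alternative $j$ draws the mean of arm $j$ from $\nu_1$ instead. It is supported on the closed convex class

$$\mathcal F=\{\theta:\mu_a(\theta)\le\mu_1(\theta)\text{ for all }a\ne j\}.$$

Break ties in favour of arm 1. Then, for every prior on $\mathcal F$, TS plays only arms $1$ and $j$. The $k$-armed bound $\sqrt{kn\log k/2}$ of Russo & Van Roy (2016), with $k=2$, gives the claim about TS.

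Since the arms are independent, the prediction for an arm depends only on the entries for that arm. After $k$ such entries, it depends only on the first $k+1$ prior moments. Until arm $j$ is played, every query has at most $\tau$ entries on $j$. So every answer equals the null learner's answer.

Couple the two runs by sharing the algorithm's randomness and the means and outcomes of all other arms. The event that $j$ is never played is the same in both runs, and it is independent of the mean of arm $j$. With probability at least $\frac12\cdot\frac34$, arm $j$ has mean $x^\star$ and is never played. Thus

$$\mathcal R(T)\ge\frac{3\gamma T}8\ge\frac T{43(\tau+1)^2}.$$

**Step 3: a learner that waits for evidence.** Now let $\gamma\le1/8$. In the null instance, all means and all predictions equal $1/2$; call this environment $\theta^0$. In alternative $j$, the prior is a point mass at $\theta^j$, which raises the mean of arm $j$ to $\frac12+\gamma$.

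The alternative's learner predicts $\theta^0$ until some prefix $D$ of its transcript has $P_{\theta^j}(D)/P_{\theta^0}(D)>2$. From then on it predicts $\theta^j$. Hence $P_{\theta^j}/Q\le2(1+2\gamma)<e$ on every transcript, so the learner is $1$-accurate. Its predictions lie in $\mathcal F=\{\theta^0,\theta^j\}$. Arm $j$ is optimal in both environments, so $\mathcal R_T^\star(\mathcal F)=0$.

**Step 4: parts (b) and (c).** For (b), take $\gamma=1/(8\tau)$. Since $(1+2\gamma)^\tau<2$, the learner cannot switch before arm $j$ is played. The two runs agree until then, and $\mathcal R(T)\ge\gamma T/2$.

For (c), take $\gamma=1/\big(8\sqrt{\tau\log(4S)}\big)$. Consider a rollout in the null run that starts before $j$ is played. Its outcomes on arm $j$ are fair bits. After $k$ of them, the log-likelihood ratio is at most $2\gamma S_k$, where $S_k$ is the associated random walk. The probability that the ratio exceeds $2$ within the rollout is therefore at most

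$$\exp\Big(-\frac{\log^22}{8\gamma^2\tau}\Big)\le\frac1{4S}.$$

With probability at least $\frac12-\frac14$, arm $j$ is never played and no rollout crosses the threshold. The coupled runs agree on this event, so $\mathcal R(T)\ge\gamma T/4$. □

## B PLANTED SUCCESSES FOR CONTEXTUAL BANDITS

Put $\Delta_0=\sqrt{\Gamma L/T}$. Theorem 3.6 is trivial if $\Delta_0>1$, so assume otherwise. In this appendix, set $B=2(L+\log(4KT))$.

**The algorithm.** In round $t$, let $m$ be the learner's prediction at $X_t$ given $\mathcal H_t$, and let $M=\mu^\star(m)$. For each $k\ge0$ with $\Delta=2^k\Delta_0\le1$, select scale $\Delta$ with probability $2^{-k-1}$. With the remaining probability, act greedily for $m$.

At scale $\Delta$, run the following *rehearsal*.

1. Create one PSE-D copy per arm, with initial transcript $\mathcal H_t$, level $v=M+\Delta$ and counter limit $N=\lceil5B/\Delta\rceil$.
2. Repeat steps 2, 4 and 5 of Algorithm 1 for $J=\lceil4c_0\Gamma B/\Delta^2\rceil$ simulated rounds. Keep the context, $m$, $v$ and $\Delta$ fixed, and draw each outcome from $m$. Act greedily once no copy is live.
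3. Play, in the real environment, the arm from a uniformly random simulated round. Discard the simulated data.

Since $N\le J=O(T\log(KT))$, the transcript lengths and numbers of calls are as stated.

*Proof of Theorem 3.6.* Write $\theta$ for the true environment at $X_t$. In Steps 1 and 2, fix a round and a scale with

$$Q(\mathcal H_t)\le T\,P_\mu(\mathcal H_t),\qquad\mu^\star(\theta)\ge M+2\Delta.\tag{18}$$

Let $\mathbb P_m$ be the law of the rehearsal. Let $\mathbb P_\theta$ be its law if outcomes were drawn from $\theta$, with arbitrary actions after any outcome that is impossible under $m$.

**Step 1: every copy retires under $m$.** The process $\Psi_s$ of Appendix A.2 is a $\mathbb P_m$-supermartingale. Let $G$ be the event that the rehearsal is possible under $m$ and that $\Psi_s\le e^B$ for all $s\le J$. Then $\mathbb P_m(G)\ge1-Ke^{-B}\ge1/2$.

Suppose that, on $G$, a copy is still live after planting in simulated round $J$. Then (17) gives

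$$\sum_{s<J}I_s\ge\frac{(J-1)\Delta^2}{c_0\Gamma}>3B,$$

contradicting (8). So all copies retire on $G$.

**Step 2: this is unlikely under $\theta$.** Let $\widetilde{\mathcal H}_s$ be the simulated history, and let $\rho_s=P_\theta(\widetilde{\mathcal H}_s)/P_m(\widetilde{\mathcal H}_s)$. For the copy of an optimal arm, the argument in Step 3 of Appendix A.2, together with (18), gives

$$\Lambda\ge\frac{Q(D)}{Q(\mathcal H_t)P_m(\widetilde{\mathcal H}_s)\,v^n}\ge\frac{e^{-L}}T\rho_s(1+\Delta)^n\ge e^{-B/2}\rho_s(1+\Delta)^n.$$

If $\rho_s\ge e^{-B/2}$ throughout, then (10) holds with $\varepsilon=\Delta$. On $G$ we also have (7), so this copy cannot retire, by Step 4 of Appendix A.2. Hence $G$ forces $1/\rho_s>e^{B/2}$ for some $s$. Ville's inequality gives $\mathbb P_\theta(G)\le e^{-B/2}$.

Let $\bar p$ be the law of the arm returned by the rehearsal. By the chain rule and data processing,

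$$J\,\mathbb E_{b\sim\bar p}\mathrm{KL}(m_b\Vert\theta_b)=\mathrm{KL}(\mathbb P_m\Vert\mathbb P_\theta)\ge\frac B4-\log2\ge\frac B8.$$

If $p\le Vq$ pointwise, then $\mathrm{KL}(p\Vert q)\le(2+\log V)H^2(p,q)$ (Birgé & Massart, 1998, Lemma 5). Apply this with $V=T$, and use $H^2(m_b,\theta_b)\le\mathrm{KL}(\theta_b\Vert m_b)$. We obtain

$$\mathbb E_{b\sim\bar p}\mathrm{KL}(\theta_b\Vert m_b)\ge\frac{\Delta^2}{C\Gamma\log T}.\tag{19}$$

**Step 3: summing over real rounds.** Let $p_t$ be the conditional law of $A_t$, and put $e_t=\mathbb E_{b\sim p_t}\mathrm{KL}(\theta_b\Vert m_b)$. Accuracy and the chain rule give $\mathbb E\sum_te_t\le L$. By Markov's inequality, the first condition of (18) fails with probability at most $1/T$ in each round. These failures cost at most $1$ in total.

Suppose that this condition holds and that $\mu^\star(\theta)-M\ge2\Delta_0$. There is a scale with $2\Delta\le\mu^\star(\theta)-M<4\Delta$, and it is selected with probability $\Delta_0/(2\Delta)$. By (19), $e_t\ge\Delta_0\Delta/(C\Gamma\log T)$. So whenever the first condition of (18) holds,

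$$\mu^\star(\theta)-M\le2\Delta_0+\frac{C\Gamma\log T}{\Delta_0}\,e_t.$$

The constraint in (4) gives

$$M-\mathbb E_{b\sim p_t}\mu_b(m)\le\sum_{k:\,2^k\Delta_0\le1}2^{-k-1}\,2^k\Delta_0\le C\Delta_0\log T.$$

As in (13), replacing predicted rewards by true rewards costs at most $\sqrt{LT/2}$. Altogether,

$$\mathcal R(T)\le CT\Delta_0\log T+\frac{C\Gamma L\log T}{\Delta_0}+\sqrt{LT/2}+1\le C\sqrt{\Gamma LT}\,\log T.\qquad\square$$
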